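# Necessary and sufficient accuracy conditions for global convergence of a derivative-free trust-region algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how inaccurate the function values in a derivative-free trust-region algorithm may be before global convergence, in the sense $\nabla f(x_k)\to0$, is lost.

Kurokawa proved convergence when the errors in the acceptance test at iteration $k$ are at most $\min\{C\Delta_k^2,\delta_k\}$, where $\Delta_k$ is the radius and $\delta_k$ decays geometrically. Whether the second bound can be deleted or weakened was left open.

We answer this question for every $C>0$ and every nonincreasing sequence $\{\delta_k\}$. The answer is for the worst case over admissible errors and models, under the parameter restrictions $\gamma_{\rm inc}\gamma_{\rm dec}\ge1$ and $\Delta_{\max}\le\mu\varepsilon_{\rm cri}$. There is an explicit threshold $C^*$. Below it the bound can be deleted. At it the exact condition is $\delta_k\to0$, and above it the exact condition is $\sum_k\delta_k<\infty$. For objectives on $\mathbb R^n$ whose gradient norm tends to infinity, the answer above $C^*$ depends on smoothness. The condition $\delta_k\to0$ suffices in the class $C^{n-1,1}$. For $n\ge3$ and $\nu<1$, however, a single function of class $C^{n-1,\nu}$ defeats every nonsummable sequence, with bounded iterates.

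## 1 Introduction

Our aim is to find the weakest accuracy requirements under which a derivative-free trust-region algorithm remains globally convergent. We study the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x),\tag{1.1}$$

where $f$ is bounded below and has a Lipschitz continuous gradient. Access to $f$ is limited as follows.

**(S1)** No derivative can be computed.

**(S2)** Given $x$ and an accuracy $\varepsilon$, an oracle returns a number $f_\varepsilon(x)$ with $|f_\varepsilon(x)-f(x)|\le\varepsilon$. We call any such answer *admissible*.

**(S3)** Nothing else is known about the errors. In particular, a repeated call may give a different answer.

Kurokawa [10] adapted the algorithm of Conn, Scheinberg and Vicente [6] to values of controllable accuracy. In that algorithm, the accuracies at the current point and at the trial point satisfy

$$\max\{\varepsilon_k^{\rm cur},\varepsilon_k^{\rm tri}\}\le C\Delta_k^2,\tag{1.2}$$

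$$\varepsilon_k^{\rm cur}\le\delta_k,\qquad \varepsilon_k^{\rm tri}\le\delta_{k+1},\tag{1.3}$$

with $C$ arbitrary and $\delta_k=M\zeta^k$, $0<\zeta<1$. Condition (1.2) is the natural one for building fully-linear models. Condition (1.3), which is (3.19) in [10], makes the number of correct digits grow linearly with $k$ however slow the progress is. Section 5 of [10] asks whether it can be deleted or weakened.

Other analyses avoid (1.3) by keeping the errors smaller than the decrease required for acceptance. Conn, Gould and Toint [5, Section 10.6] and Ehrhardt and Roberts [7] bound them by a small fraction of the predicted reduction. Conditions that amount to a small constant in (1.2) are used for stochastic errors in [4, 13] and for bounded noise in [3]. For nonmonotone line searches, Grapiglia and Sachs [8] allow vanishing nonsummable tolerances and bound the smallest gradient encountered. These are all sufficient conditions. They do not decide what is needed for $\nabla f(x_k)\to0$ when $C$ is not small.

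We obtain conditions that are both necessary and sufficient. With the parameters defined in Section 2, let

$$C^*=\frac{\eta_1\kappa}{2\mu}.$$

Suppose that $\gamma_{\rm inc}\gamma_{\rm dec}\ge1$, that $\Delta_{\max}\le\mu\varepsilon_{\rm cri}$, and that $\{\delta_k\}$ is nonincreasing. Theorem 4.9 shows that every run converges on every objective of a class if and only if the condition in Table 1 holds.

| Objectives (all bounded below, with Lipschitz gradient) | $C<C^*$ | $C=C^*$ | $C>C^*$ |
|---|---|---|---|
| No further assumption, $n\ge1$ | none | $\delta_k\to0$ | $\sum\delta_k<\infty$ |
| Gradient-coercive and $C^{n-1,\nu}$, with $n\ge3$, $0<\nu<1$ | none | $\delta_k\to0$ | $\sum\delta_k<\infty$ |
| Gradient-coercive and $C^{n-1,1}$, $n\ge1$ | none | $\delta_k\to0$ | $\delta_k\to0$ |

*Table 1. The exact requirement on $\{\delta_k\}$. Gradient-coercive means that $\|\nabla f(x)\|\to\infty$ as $\|x\|\to\infty$. For $n\le2$, the smoothness in the last row is automatic.*

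We also show that failure does not require an adversary. Suppose that (1.3) is deleted and the oracle returns $f(x)-\varepsilon$. For standard radius factors, $\eta_1\sqrt n<1$ and large $C$, a linear interpolation implementation then fails on strongly convex functions from every starting point, unless it hits the minimizer exactly (Theorem 4.3).

Several ideas are borrowed. Sufficiency for small $C$ is the argument of [3, 5, 7], and sufficiency of summability is implicit in [10]. The use of Sard's theorem to force convergence of function values is familiar in stochastic approximation [2, 14]. Our bounded example is built on Whitney's construction [15]. Loops that climb a critical set and descend through noncritical points were used by Hurley [9] for gradient flows and by Ríos-Zertuche [11] for the subgradient method. In our case the error sequence is prescribed, the step lengths are set by the trust-region mechanism, and every step must pass the ratio test.

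Section 2 states the algorithm. Section 3 proves the sufficient conditions, Section 4 constructs the counterexamples, and Section 5 lists what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $B(x;\Delta)$ for the closed ball, and $e_1,\dots,e_n$ for the coordinate vectors. A function is of class $C^{l,\nu}$ if its derivatives of order $l$ exist and are locally $\nu$-Hölder continuous.

## 2 Framework of the algorithm with dynamic accuracy

### 2.1 The algorithm

**Definition 2.1 ([6]).** A continuously differentiable model $m$ is *fully-linear* on $B(x;\Delta)$, with constants $\kappa_{\rm ef}$ and $\kappa_{\rm eg}$, if $|f-m|\le\kappa_{\rm ef}\Delta^2$ and $\|\nabla f-\nabla m\|\le\kappa_{\rm eg}\Delta$ on this ball. A model that the algorithm knows to be fully-linear is called *certified*.

The parameters satisfy

$$0<\eta_1<1,\quad 0<\gamma_{\rm dec}<1<\gamma_{\rm inc},\quad 0<\alpha<1,\quad 0<\beta<\mu,\quad \varepsilon_{\rm cri},\Delta_{\max},C>0.$$

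Throughout, $\{\delta_k\}$ is a nonincreasing sequence of positive numbers. Deleting (1.3) corresponds to $\delta_k\equiv C\Delta_{\max}^2$.

The following is [10, Algorithms 3.1 and 3.2] with $\delta_k$ in place of $M\zeta^k$. The algorithm stores one approximate value of $f(x_k)$, of accuracy $\varepsilon_k^{\rm cur}$. We write $g_k=\nabla m_k(x_k)$ and $g_k^{\rm icb}=\nabla m_k^{\rm icb}(x_k)$, where "icb" stands for incumbent.

**Algorithm 2.1**

**Step 0.** Pick $x_0$ and $\Delta_0^{\rm icb}\in(0,\Delta_{\max}]$. Evaluate $f(x_0)$ with $\varepsilon_0^{\rm cur}\le\min\{C(\Delta_0^{\rm icb})^2,\delta_0\}$, form $m_0^{\rm icb}$, and set $k=0$.

**Step 1 (criticality step).** Set $m_k=m_k^{\rm icb}$ and $\Delta_k=\Delta_k^{\rm icb}$ if either

- $\|g_k^{\rm icb}\|>\varepsilon_{\rm cri}$, or
- $m_k^{\rm icb}$ is certified on $B(x_k;\Delta_k^{\rm icb})$ and $\Delta_k^{\rm icb}\le\mu\|g_k^{\rm icb}\|$.

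Otherwise, perform (a)–(c) for $r=\Delta_k^{\rm icb},\alpha\Delta_k^{\rm icb},\alpha^2\Delta_k^{\rm icb},\dots$

- (a) If $\varepsilon_k^{\rm cur}>Cr^2$, re-evaluate $f(x_k)$ with a new $\varepsilon_k^{\rm cur}\le Cr^2$.
- (b) Form a model $m_k$ certified on $B(x_k;r)$.
- (c) If $r\le\mu\|g_k\|$, set $\Delta_k=\min\{\max\{r,\beta\|g_k\|\},\Delta_k^{\rm icb}\}$ and leave the loop.

**Step 2.** Choose $s_k$ with $\|s_k\|\le\Delta_k$, and $\varepsilon_k^{\rm tri}\le\min\{C\Delta_k^2,\delta_{k+1}\}$. Using the stored value at $x_k$, compute

$$\rho_k=\frac{f_{\varepsilon_k^{\rm cur}}(x_k)-f_{\varepsilon_k^{\rm tri}}(x_k+s_k)}{m_k(x_k)-m_k(x_k+s_k)}.$$

**Step 3.** If $\rho_k\ge\eta_1$, the iteration is *successful*. Set $x_{k+1}=x_k+s_k$, choose $\Delta_{k+1}^{\rm icb}\in[\Delta_k,\min\{\gamma_{\rm inc}\Delta_k,\Delta_{\max}\}]$, and store the trial value with $\varepsilon_{k+1}^{\rm cur}=\varepsilon_k^{\rm tri}$.

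Otherwise set $x_{k+1}=x_k$. If $m_k$ is certified on $B(x_k;\Delta_k)$, the iteration is *unsuccessful* and $\Delta_{k+1}^{\rm icb}=\gamma_{\rm dec}\Delta_k$. If not, it is *model-improving* and $\Delta_{k+1}^{\rm icb}=\Delta_k$. In both cases choose

$$\varepsilon_{k+1}^{\rm cur}\le\min\{\varepsilon_k^{\rm cur},C(\Delta_{k+1}^{\rm icb})^2,\delta_{k+1}\},$$

and re-evaluate $f(x_{k+1})$ if this number is smaller than $\varepsilon_k^{\rm tri}$ or than $\varepsilon_k^{\rm cur}$.

**Step 4.** After an unsuccessful iteration without re-evaluation, keep $m_{k+1}^{\rm icb}=m_k$. Otherwise form a new $m_{k+1}^{\rm icb}$. After a model-improving iteration it must be certified on $B(x_{k+1};\Delta_{k+1}^{\rm icb})$. Increase $k$ and return to Step 1. ∎

### 2.2 Assumptions

**Assumption 2.1.**

**(AO)** $f$ is bounded below on $\mathbb R^n$, and $\nabla f$ is Lipschitz continuous on $\mathbb R^n$ with constant $L$.

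**(AF)** Certified models are fully-linear with fixed constants $\kappa_{\rm ef},\kappa_{\rm eg}$. A model certified on a ball is also certified on the larger concentric balls of radius at most $\Delta_{\max}$.

**(AD)** For a fixed $\kappa\in(0,1]$ and all $k$, we have $m_k(x_k)-m_k(x_k+s_k)\ge\kappa\|g_k\|\Delta_k$.

We state (AO) on all of $\mathbb R^n$ because inexact iterates can leave the initial level set. Put

$$\bar\mu=\max\{\mu,\Delta_{\max}/\varepsilon_{\rm cri}\}.$$

Step 1 ensures that $\Delta_k\le\bar\mu\|g_k\|$; see Lemma 3.1. Hence the Cauchy decrease condition and the Hessian bound of [10], with constants $\kappa_{\rm md}$ and $\kappa_{\rm bhm}$, imply (AD) with $\kappa=\kappa_{\rm md}\min\{1,1/(\bar\mu\kappa_{\rm bhm})\}$. For linear models, (AD) is that Cauchy condition with $\kappa=\kappa_{\rm md}$.

A *run* is an execution of Algorithm 2.1 that satisfies Assumption 2.1 and receives admissible answers. If the loop in Step 1 is infinite, then $\|\nabla f(x_k)\|\le(\mu^{-1}+\kappa_{\rm eg})r$ for arbitrarily small $r$, so $x_k$ is critical. A run *converges* if it ends in this way or if $\nabla f(x_k)\to0$.

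## 3 Sufficient conditions for global convergence

In this section we consider a run with infinitely many iterations. We begin with the estimates for one iteration.

**Lemma 3.1.** *The following hold for all $k$.*

1. *If $\|g_k\|\le\varepsilon_{\rm cri}$, then $\Delta_k\le\mu\|g_k\|$ and $\|\nabla f(x_k)\|\le(1+\kappa_{\rm eg}\mu)\|g_k\|$. In all cases, $\Delta_k\le\bar\mu\|g_k\|$.*
2. *$\min\{\Delta_k^{\rm icb},\beta\|g_k\|\}\le\Delta_k\le\Delta_k^{\rm icb}$.*
3. *If iteration $k$ is unsuccessful, then $\Delta_k\ge c_1\|g_k\|$, where $c_1=(1-\eta_1)\kappa/(2C+2\kappa_{\rm ef})$.*
4. *If iteration $k$ is successful, then*

$$f(x_k)-f(x_{k+1})\ge\eta_1\kappa\|g_k\|\Delta_k-2\min\{C\Delta_k^2,\delta_k\}.\tag{3.1}$$

*Proof.* Let $\|g_k\|\le\varepsilon_{\rm cri}$. Whether or not the loop was entered, $m_k$ is certified on $B(x_k;\Delta_k)$ and $\Delta_k\le\mu\|g_k\|$. If instead $\|g_k\|>\varepsilon_{\rm cri}$, then $\Delta_k\le\Delta_{\max}\le\bar\mu\|g_k\|$. This proves part 1. Part 2 is read off from Step 1.

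By Steps 0 and 3, $\varepsilon_k^{\rm cur}\le\min\{C(\Delta_k^{\rm icb})^2,\delta_k\}$ before Step 1. The loop leaves $\varepsilon_k^{\rm cur}\le Cr^2\le C\Delta_k^2$. Thus (1.2) and (1.3) hold, and part 4 follows from (AD).

For a certified model, the numerator and denominator of $\rho_k$ differ by at most $2(C+\kappa_{\rm ef})\Delta_k^2$. If $\rho_k<\eta_1$, they differ by at least $(1-\eta_1)\kappa\|g_k\|\Delta_k$. This proves part 3. ∎

Part 1 shows that

$$\|\nabla f(x_k)\|\ge\epsilon\quad\Longrightarrow\quad\|g_k\|\ge\epsilon':=\min\Big\{\varepsilon_{\rm cri},\frac{\epsilon}{1+\kappa_{\rm eg}\mu}\Big\}.\tag{3.2}$$

**Lemma 3.2 (cf. [10, Lemmas 3.7 and 3.8]).** *If there are finitely many successful iterations, then $\Delta_k\to0$. If $\liminf_k\|\nabla f(x_k)\|>0$, then $\inf_k\Delta_k>0$, and so there are infinitely many successful iterations.*

*Proof.* Two consecutive iterations cannot both be model-improving, which gives the first statement. Suppose that $\|\nabla f(x_k)\|\ge\epsilon$ for all large $k$. Then (3.2) and Lemma 3.1 give $\Delta_{k+1}\ge\min\{\Delta_k,\beta\epsilon',\gamma_{\rm dec}c_1\epsilon'\}$ for all large $k$. ∎

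The next lemma reduces the problem to the convergence of the true objective values.

**Lemma 3.3.** *Suppose that $\delta_k\to0$ or that $2C\bar\mu<\eta_1\kappa$.*

1. *For each $\epsilon>0$ there is $c>0$ such that $f(x_k)-f(x_{k+1})\ge c\Delta_k$ for all sufficiently large successful $k$ with $\|g_k\|\ge\epsilon$.*
2. *$\liminf_k\|\nabla f(x_k)\|=0$.*
3. *If $\{f(x_k)\}$ has a finite limit, then $\nabla f(x_k)\to0$ and $\Delta_k\to0$.*

*Proof.* Since $\min\{C\Delta_k^2,\delta_k\}\le\Delta_k\sqrt{C\delta_k}$ and $\Delta_k\le\bar\mu\|g_k\|$, the right-hand side of (3.1) is at least

$$\Delta_k\max\Big\{\eta_1\kappa\|g_k\|-2\sqrt{C\delta_k},\ (\eta_1\kappa-2C\bar\mu)\|g_k\|\Big\}.\tag{3.3}$$

This gives part 1.

If part 2 failed, there would be infinitely many successful iterations by Lemma 3.2. By that lemma, (3.2) and part 1, every late one would lower $f$ by a fixed amount. This contradicts (AO).

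For part 3, fix $\epsilon>0$ and take a large $k$ with $\|\nabla f(x_k)\|\ge\epsilon$. Let $l>k$ be the first index with $\|\nabla f(x_l)\|<\epsilon$. Part 1, applied with $\epsilon'$, gives $c\|x_k-x_l\|\le f(x_k)-f(x_l)$. Therefore

$$\|\nabla f(x_k)\|\le\epsilon+\frac Lc\big(f(x_k)-f(x_l)\big).$$

The last term tends to zero and $\epsilon$ is arbitrary, so $\nabla f(x_k)\to0$.

A successful iteration with $\Delta_k\ge\epsilon$ has $\|g_k\|\ge\epsilon/\bar\mu$, so by part 1 there are finitely many of them. The radius grows only after a success, and by a factor of at most $\gamma_{\rm inc}$. Together with Lemma 3.2, this gives $\Delta_k\to0$. ∎

We also need the following form of the Morse–Sard theorem.

**Theorem 3.4 (Sard [12] for $n=1$; Bates [1] for $n\ge2$).** *If $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and of class $C^{n-1,1}$, then its critical values form a set of Lebesgue measure zero.*

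**Theorem 3.5.** *Each of the following conditions implies $\nabla f(x_k)\to0$ and $\Delta_k\to0$.*

- *(a) $C<\eta_1\kappa/(2\bar\mu)$.*
- *(b) $C\le C^*$ and $\delta_k\to0$.*
- *(c) $\sum_k\delta_k<\infty$.*
- *(d) $\delta_k\to0$, $f$ is of class $C^{n-1,1}$, and either $f$ is gradient-coercive or $\{x_k\}$ is bounded.*

*Proof.* By Lemma 3.3, it suffices to show that $\{f(x_k)\}$ has a finite limit.

(a) The sequence is nonincreasing by (3.3).

(b) If $\|g_k\|\le\varepsilon_{\rm cri}$, the right-hand side of (3.1) is at least $2(C^*-C)\Delta_k^2\ge0$. If $\|g_k\|>\varepsilon_{\rm cri}$ and $k$ is large, it is positive by (3.3). So the sequence is eventually nonincreasing.

(c) By (3.1), the sequence $f(x_k)+2\sum_{j\ge k}\delta_j$ is nonincreasing.

(d) Every subsequence along which $\nabla f(x_k)\to0$ is bounded. One exists by Lemma 3.3, so $\liminf f(x_k)$ is finite. Suppose that $\liminf f(x_k)<v<\limsup f(x_k)$. For infinitely many $k$,

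$$f(x_k)\le v<f(x_{k+1})\le f(x_k)+2\delta_k.$$

These iterations are successful and increase $f$. Along them, $g_k\to0$ by Lemma 3.3(1), and hence $\nabla f(x_k)\to0$ by (3.2). An accumulation point of this subsequence is a critical point with value $v$. Thus the critical values contain an interval, contrary to Theorem 3.4. ∎

## 4 Construction of runs that do not converge

### 4.1 An implementation with linear interpolation models

We treat two cases together.

- **Case A:** $\gamma_{\rm inc}\gamma_{\rm dec}\ge1$. Put $\gamma=1/\gamma_{\rm dec}$ and $C_0=C^*$.
- **Case B:** arbitrary parameters. Put $\gamma=\gamma_{\rm inc}$ and $C_0=\eta_1\kappa/\beta$.

Assume that $C\ge C_0$, and fix any

$$\Gamma\ge\max\Big\{C,\frac{12}{\alpha\beta\eta_1\kappa}\Big\}.$$

As in [10], $\Gamma$ governs the accuracy at the sample points. All our examples make the following choices in Algorithm 2.1.

**Implementation 4.1**

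1. To form a model for iteration $k$ on $B(x;r)$, evaluate $f(x+re_i)$, $i=1,\dots,n$, with accuracy $\min\{\Gamma r^2,\delta_k\}$. Take the affine function that interpolates these values and the stored value at $x$. For $m_k^{\rm icb}$, use $r=\Delta_k^{\rm icb}$.
2. Take $s_k=-\kappa\Delta_kg_k/\|g_k\|$. For $\kappa=1$ this solves the trust-region subproblem exactly.
3. After a success, take $\Delta_{k+1}^{\rm icb}=\min\{\gamma\Delta_k,\Delta_{\max}\}$.
4. In Steps 1–3, give every accuracy parameter its largest permitted value. ∎

The gradient of each model differs from $\nabla f(x)$ by at most $\sqrt n(L/2+C+\Gamma)r$. The model is therefore fully-linear, and is treated as certified, on every $B(x;\Delta)$ with $\Delta\ge r$. The constants are $\kappa_{\rm eg}=L+\sqrt n(L/2+C+\Gamma)$ and $\kappa_{\rm ef}=C+\kappa_{\rm eg}$. Since the models are affine and interpolate the stored value, the examples also satisfy [10, Assumption 3.1] with $\kappa_{\rm md}=\kappa$.

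Define

$$E=\min\Big\{\frac{C+C_0}2,\,2C_0\Big\},\qquad L_0=\frac{1-\eta_1}{4\gamma\bar\mu},\qquad d_k=\frac1\gamma\min\Big\{\frac14,\ \Delta_{\max},\ \sqrt{\frac{\delta_{k+2}}\Gamma}\Big\}.$$

Then $C_0\le E\le C$, and both inequalities are strict if $C>C_0$. The sequence $\{d_k\}$ is nonincreasing, and $\sum\delta_k=\infty$ implies $\sum d_k^2=\infty$.

We say that a run is *in state* $(x,\Delta,k)$ if it is about to form $m_k^{\rm icb}$, the stored value is within $E\Delta^2$ of $f(x)$, and

$$x_k=x,\qquad \Delta\le d_k,\qquad \Delta_k^{\rm icb}=\gamma\Delta,\qquad \varepsilon_k^{\rm cur}=C\Delta^2.$$

From a state with a small gradient, the oracle can dictate the next accepted step.

**Lemma 4.1.** *Suppose that $L\le L_0$ and that the run is in state $(x,\Delta,k)$.*

*1. Let $\Delta'\in\{\Delta,\alpha\Delta,\alpha^2\Delta,\dots\}$ with $\Delta'\le d_{k+2}$, and let $\|s\|=\kappa\Delta'$. Suppose that*

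$$\|\nabla f(x)\|\le2\Delta'/\beta,\qquad f(x+s)-f(x)\le(E-C_0)\Delta'^2.\tag{4.1}$$

*Then admissible answers lead to a state $(x+s,\Delta',k')$ with $k<k'\le k+2$, and $s$ is the only step accepted on the way. All evaluations are made in $B(x;1/4)$.*

*2. If $\|\nabla f(x)\|\le2\Delta/\beta$, then admissible answers in $B(x;1/4)$ force a re-evaluation of $f(x)$, followed by a new model, before any step is accepted.*

*Proof.* Since $\Gamma\gamma^2\Delta^2\le\delta_{k+2}$, the sequence $\{\delta_j\}$ restricts none of the accuracies below. All radii are at most $\gamma\Delta\le1/4$.

Put $b=1/(\alpha\beta)$ and $A=6b/(\eta_1\kappa)$, and note that $E\le2b$ and $L\le b$. Suppose that $r\ge\alpha\Delta'$ and that the stored value $F$ is within $Er^2$ of $f(x)$. By the first inequality in (4.1),

$$|F-f(x+y)|\le5br^2\qquad(\|y\|\le r).\tag{4.2}$$

For any $g$ with $\|g\|\le Ar$, the answers $F+rg^\top e_i$ at the points $x+re_i$ have errors at most $(5b+A)r^2<\Gamma r^2$. They are admissible and produce the model gradient $g$. We then say that the oracle *presents* $g$ at radius $r$.

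*Case A.* At radius $r=\gamma\Delta$, present $Are_1$. Since $\mu A\ge1$, the criticality loop is skipped. Answer exactly at the trial point. By (4.2),

$$\rho_k\le\frac{5b}{\kappa A}<\eta_1,$$

so the iteration is unsuccessful and $\Delta_{k+1}^{\rm icb}=\Delta$. Moreover $\varepsilon_{k+1}^{\rm cur}=C\Delta^2<\varepsilon_k^{\rm tri}$, so $f(x)$ is re-evaluated.

Return $f(x)+E\Delta'^2$ at this and every further re-evaluation. Present $0$ at radii larger than $\Delta'$, and $-(\Delta'/\mu)s/\|s\|$ at radius $\Delta'$. If $\Delta'=\Delta$, the loop is skipped. Otherwise it stops at $r=\Delta'$. Because $\beta<\mu$, in both cases $\Delta_{k+1}=\Delta'$ and $s_{k+1}=s$.

Return $f(x+s)-E\Delta'^2$ at the trial point. By (4.1), the observed reduction is at least

$$(E+C_0)\Delta'^2\ge2C^*\Delta'^2=\eta_1\kappa\Delta'^2/\mu.$$

The predicted reduction is $\kappa\Delta'^2/\mu$, so the step is accepted.

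*Case B.* Present $0$ at all radii $r\ge\Delta'$, so that the loop is entered. Whenever the radius is below $\Delta$, Step 1(a) re-evaluates $f(x)$. Answer these requests exactly. The first radius below $\Delta'$ is at least $\alpha\Delta'$. At that radius, present $-(\Delta'/\beta)s/\|s\|$.

The loop stops with $\Delta_k=\Delta'$ and $s_k=s$. Return $f(x+s)-E\Delta'^2$. The observed reduction is at least $C_0\Delta'^2=\eta_1\kappa\Delta'^2/\beta$, which is $\eta_1$ times the predicted reduction. So the step is accepted.

In both cases the run reaches the asserted state. For part 2, follow the same procedure with $\Delta'=\Delta$ up to the first re-evaluation. ∎

We call one application of part 1 a *move*.

### 4.2 Errors that do not tend to zero

**Theorem 4.2.** *Let $n\ge1$, $C\ge C_0$ and $\inf_k\delta_k>0$. For $f(x)=L_0\|x\|^2/2$, some run of Implementation 4.1 alternates forever between two noncritical points.*

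*Proof.* Put $\Delta=\inf_kd_k>0$. Start with $x_0=\kappa\Delta e_1/2$, $\Delta_0^{\rm icb}=\gamma\Delta$, $\varepsilon_0^{\rm cur}=C\Delta^2$ and an exact answer. This is the state $(x_0,\Delta,0)$. At $x=\pm x_0$, condition (4.1) holds with $\Delta'=\Delta$ and $s=-2x$. Repeat this move. ∎

The errors in Theorem 4.2 depend on the history of the run. For large $C$, it is enough to have an error that does not even depend on $x$. The cause is that one model mixes values of different accuracies.

**Theorem 4.3.** *Let $\gamma_{\rm inc}=2$, $\gamma_{\rm dec}=\alpha=1/2$, $\kappa=1$ and $\eta_1\sqrt n<1$. Use Implementation 4.1 with $\Gamma=C$ and $\delta_k\equiv C\Delta_{\max}^2$, and let the oracle be*

$$f_\varepsilon(x)=f(x)-\varepsilon.$$

*There is $C_1=C_1(n,L,\mu,\beta,\eta_1)$ such that the following holds for $C\ge C_1$, every $f$ satisfying (AO), and all initial data. Either some iterate is exactly critical, or infinitely many accepted steps are longer than $\Delta_{\max}/2$. In the latter case, $\nabla f(x_k)\not\to0$ if $f$ is strongly convex.*

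*Proof.* Suppose that no iterate is critical. Then the run is infinite, and by Lemma 3.2 it has infinitely many successes. Suppose also that all late successes have radius at most $\Delta_{\max}/2$. Let one of them have radius $\Delta$ and lead to $x$. Put

$$K=\frac1\mu+\frac{3\sqrt nL}{1-\eta_1}.$$

First assume that $\|\nabla f(x)\|\le K\Delta$. The stored value has error $-C\Delta^2$, while the values at the new radius $2\Delta$ have error $-4C\Delta^2$. Hence the model gradient is

$$g=-\tfrac32C\Delta\,(1,\dots,1)^\top+O(\Delta),$$

where the implied constants depend only on $K$, $n$ and $L$. For large $C$ the criticality loop is skipped, and the ratio is

$$\frac{3C+O(1)}{3C\sqrt n+O(1)}>\eta_1.$$

So the next iteration succeeds with radius $2\Delta$. The new gradient norm is at most $(K+2L)\Delta\le K\cdot2\Delta$. The argument then repeats and the radii double forever, which is impossible.

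Therefore $\|\nabla f(x)\|>K\Delta$ after every late success. Either the model of radius $2\Delta$ gives a success, or the algorithm passes to a model of radius $\Delta$, by a failure or within the criticality loop. In that model the errors cancel, so $\|g-\nabla f(x)\|\le\sqrt nL\Delta/2$ and

$$\|g\|\ge\Big(\frac1\mu+\frac{2\sqrt nL}{1-\eta_1}\Big)\Delta.$$

This model is thus used with a radius $\hat\Delta\in[\Delta,2\Delta]$. The true reduction is at least

$$\hat\Delta\big(\|g\|-2\sqrt nL\Delta\big)\ge\eta_1\|g\|\hat\Delta\ge\eta_1\Delta^2/\mu.$$

The observed reduction exceeds the true one by $C(\hat\Delta^2-\Delta^2)\ge0$, so the step is accepted.

It follows that the radii of the late successes are nondecreasing. They are bounded, so only finitely many of them double. All the other late successes lower $f$ by a fixed amount, contrary to (AO). This proves the alternative.

Finally, if $f$ is strongly convex and $\nabla f(x_k)\to0$, then $\{x_k\}$ converges, so the steps tend to zero. ∎

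### 4.3 Errors that are not summable

When $\delta_k\to0$, the oracle eventually cannot steer the run where the gradient is large. We therefore let the algorithm descend a slope with exact values, and regain control at its foot.

Fix $h\in C^\infty(\mathbb R)$ such that $h=1$ on $(-\infty,-\frac12]$, $h=0$ on $[\frac12,\infty)$, and $h'$ is a negative multiple of $\exp(-1/(1-4t^2))$ in between. In particular, $|h'|$ is nonincreasing on $[0,\infty)$.

**Lemma 4.4.** *Suppose that $\sum\delta_k=\infty$, that $L\le L_0$, and that for some $\lambda>0$*

$$f(\bar x+y)=\lambda h(e_1^\top y)\qquad(\|y\|\le1).$$

*Suppose that the run either is in a state at $\bar x-e_1/2$, or starts at $x_0=\bar x$ with $\Delta_0^{\rm icb}\le1/4$. Then finitely many admissible answers lead it through an iterate in $\bar x+[0,\frac14]e_1$ to a state at a point of $\bar x+[\frac12,\frac34]e_1$. Only values of $f$ on $B(\bar x;1)$ are used.*

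*Proof.* Take $\bar x=0$ and write $\phi=\lambda h$, so that $|\phi'|\le L$. In the first situation, make one move in the direction $e_1$. At the new point $\|\nabla f\|\le L\Delta'\le2\Delta'/\beta$, so Lemma 4.1(2) forces a re-evaluation.

In either situation, we can now consider the run in which the stored value and all later answers are exact. Let $k_0$ be its first iteration that computes a step from an exact model. Then $x_{k_0}=t_{k_0}e_1$ with $-\frac12<t_{k_0}\le0$.

*The exact run.* Suppose that $x_k=t_ke_1$ with $|t_k|<\frac12$ and that $\Delta_k^{\rm icb}\le\frac14$. The point is not critical, so Step 1 terminates. By the mean value theorem, $g_k=\phi'(\xi)e_1$ for some $\xi\in[t_k,t_k+\Delta_k]$ with $\phi'(\xi)<0$. Hence

$$\big|\phi'(t)+\|g_k\|\big|\le L\Delta_k\le\tfrac14(1-\eta_1)\|g_k\|\qquad(t_k\le t\le t_k+\Delta_k).\tag{4.3}$$

Thus $\phi'<0$ on this interval, the iteration succeeds, and $t_{k+1}=t_k+\kappa\Delta_k<\frac12$. Also $\Delta_{k+1}^{\rm icb}\le\gamma\bar\mu L\le\frac14$. By induction, these statements hold for all $k\ge k_0$.

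Apply (4.3) at $t_{k+1}$ for iterations $k$ and $k+1$, and use Lemma 3.1(2). We obtain

$$\|g_{k+1}\|\ge\tfrac35\|g_k\|,\qquad \Delta_{k+1}\ge\min\{\Delta_k,\beta\|g_{k+1}\|\},\qquad\sum_{k\ge k_0}\Delta_k\le\frac1\kappa.\tag{4.4}$$

If $\lim t_k<\frac12$, then $\|g_k\|$ is bounded away from zero, and hence so is $\Delta_k$. This contradicts (4.4), so $t_k\to\frac12$. Since the steps are at most $\frac14$, some $t_k$ lies in $[0,\frac14]$.

*Regaining control.* For a large integer $N$, let $k$ be the first index from $k_0$ on with $\Delta:=\Delta_k<1/N$. Then $k_0<k\le k_0+N/\kappa$ and $t_k>0$. Since $\Delta_k<1/N\le\Delta_{k-1}$, (4.4) gives

$$\Delta\ge\beta\|g_k\|\ge\tfrac35\beta\|g_{k-1}\|\ge\frac{\beta}{2\bar\mu N}.$$

For every $t\ge t_k$, we have $|\phi'(t)|\le\frac54\|g_k\|\le2\Delta/\beta$. So (4.1) holds along the rest of the slope with $\Delta'=\Delta$ and $s=\kappa\Delta e_1$.

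Starting at $x_{k+1}$, at most $1+\bar\mu N/(\kappa\beta)$ such moves reach $[\frac12,\frac34]e_1$. They end by iteration $KN$, for an integer $K$ independent of $N$. If $d_{KN}\ge1/N$, then the run is in state $(x_{k+1},\Delta,k+1)$, and all these moves are permitted.

This inequality holds for arbitrarily large $N$. Otherwise $\sum_Nd_{KN}^2<\infty$, and monotonicity would give $\sum_jd_j^2<\infty$. Choose such an $N$, follow the exact run through iteration $k$, and then make the moves. ∎

If the iterates may be unbounded, the lost height can be recovered on a long, gentle ramp.

**Theorem 4.5.** *Let $n\ge1$, $C>C_0$ and $\sum\delta_k=\infty$. There are a bounded $f\in C^\infty(\mathbb R^n)$ with bounded Hessian and a run of Implementation 4.1 such that $\limsup_k\|\nabla f(x_k)\|>0$.*

*Proof.* Put $\lambda=\min\{E-C_0,\ L_0/\max|h''|\}$. We construct $f(x)=\varphi(e_1^\top x)$ from left to right. Begin with $\bar t=0$ and $\varphi=\lambda h$ on $(-\infty,1]$. Start the run at $x_0=0$ with $\Delta_0^{\rm icb}\le1/4$.

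Lemma 4.4 leads to a state $(y_0e_1,\Delta,k)$ with $y_0\in\bar t+[\frac12,\frac34]$. It uses $\varphi$ only up to $\bar t+1$. Let $r_i$ be the largest element of $\{\Delta,\alpha\Delta,\dots\}$ not exceeding $d_{k+2i}$. Put $\ell_i=\kappa r_i$ and $y_i=y_{i-1}+\ell_i$. Then $\sum\ell_i^2=\infty$ and $y_i\to\infty$.

Choose weights $w_i\in[0,1]$, finitely many of them nonzero, such that $\sum w_i\ell_i^2=1$ and $w_i=0$ whenever $y_{i-1}<\bar t+1$. Extend $\varphi$ by

$$\varphi(t)=\varphi(y_{i-1})+\lambda w_i\ell_i^2\,h\Big(\frac12-\frac{t-y_{i-1}}{\ell_i}\Big)\qquad(y_{i-1}\le t\le y_i).$$

Stop at a point $y_I$ that lies at least $\frac12$ beyond the last interval with $w_i>0$. We have $\varphi'(y_i)=0$ and $\varphi(y_i)-\varphi(y_{i-1})\le\lambda r_i^2$. So moves with radii $r_1,\dots,r_I$ bring the run to a state at $y_Ie_1$, where $\varphi=\lambda$.

Now replace $\bar t$ by $y_I+\frac12$, set $\varphi(t)=\lambda h(t-\bar t)$ on $[\bar t-1,\bar t+1]$, and repeat.

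The resulting function is smooth, with $0\le\varphi\le\lambda$ and $|\varphi''|\le L_0$. Every repetition contains an iterate whose gradient norm is at least $\lambda|h'(1/4)|$. ∎

### 4.4 One function for all nonsummable sequences

To keep the iterates bounded, we need arbitrarily gentle ramps inside a fixed cube. They must also be short. Gaining height $H$ with gradient of order $\tau$ should take length of order $H/\tau$, so that a step of length $\tau$ gains about $\tau^2$ on average. The following quantitative form of Whitney's example provides such ramps. It is proved in Appendix A.

**Lemma 4.6.** *Let $n\ge3$ and $0<\nu<1$. There are a bounded function $W$ of class $C^{n-1,\nu}$ with bounded Hessian, constants $q>1$ and $K_0$, and sets $Z_1\subset Z_2\subset\cdots$ with the following properties.*

1. *$W(x)=h(e_1^\top x)$ outside $(-1,1)^n$.*
2. *$Z_1$ contains the point $3e_2-e_1/2$ and the segment $3e_2+[\frac12,1]e_1$. Moreover, $W(Z_j)=[0,1]\cap2^{-nj}\mathbb Z$.*
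3. *Any $y,z\in Z_j$ are joined by a path in $[-3,3]^n$ of length at most $K_0(1+|W(y)-W(z)|q^j)$ on which $\|\nabla W\|\le K_0q^{-j}$.*

We next show that these paths can be climbed within any nonincreasing step-length budget that is not square-summable.

**Lemma 4.7.** *There is $K_1$, depending only on the construction in Lemma 4.6 and on $\alpha$, with the following property. Let $y,z\in Z_1$ with $W(z)=1$, and let $\ell>0$. Let $\{a_i\}_{i\ge1}$ be positive and nonincreasing, with $\sum a_i^2=\infty$.*

*Then there are points $y=y_0,y_1,\dots,y_I=z$ in $[-4,4]^n$ whose distances $\ell_i=\|y_i-y_{i-1}\|$ are nonincreasing and satisfy*

$$\ell_i\in\{\ell,\alpha\ell,\alpha^2\ell,\dots\},\qquad\ell_i\le a_i,\qquad\|\nabla W(y_{i-1})\|\le K_1\ell_i.$$

*Proof.* Fix $j_0\ge1$ with $q^{-j_0}\le\ell$. For $j\ge j_0$, let $\tau_j$ be the largest element of $\{\ell,\alpha\ell,\dots\}$ not exceeding $q^{-j}$. Then $\tau_j>\alpha q^{-j}$.

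Take $u,v\in Z_j$, and cut the path of Lemma 4.6(3) into as few pieces of length at most $\tau_j$ as possible. Since $n\ge2$, the endpoints of each piece can be joined by two steps of length exactly $\tau_j$. We thus join $u$ to $v$ in at most

$$K_2\big(q^j+|W(u)-W(v)|q^{2j}\big)\tag{4.5}$$

steps of length $\tau_j$, where $K_2$ depends only on $K_0$ and $\alpha$. Every vertex is within $\tau_j$ of the path. It therefore lies in $[-4,4]^n$ and satisfies $\|\nabla W\|\le K_1\tau_j$, where $K_1=K_0/\alpha+\sup\|\nabla^2W\|$.

If $\inf a_i>0$, one sufficiently large $j$ proves the lemma. Otherwise, let $N_j$ be the number of indices $i$ with $a_i\ge q^{-j}$. Then

$$\sum_{j>j_0}(N_j-N_{j-1})q^{-2j}\ge q^{-2}\sum_{i>N_{j_0}}a_i^2=\infty.$$

Put $b_j=(N_j-N_{j-1})q^{-2j}/K_2-q^{-j}$. Starting at $y$, perform stages $j=j_0+1,j_0+2,\dots$ as follows, where $u\in Z_j$ denotes the current point.

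- If $b_j<0$, stay at $u$.
- If $b_j\ge1-W(u)$, go to $z$ and stop.
- Otherwise, go to a point of $Z_j$ with height $W(u)+2^{-nj}\lfloor2^{nj}b_j\rfloor$.

A stage that does not stop gains height at least $b_j-2^{-nj}$. The partial sums of these numbers tend to $+\infty$, while the height is at most $1$. So the process stops.

By (4.5), stage $j$ takes at most $N_j-N_{j-1}$ steps. Each of them therefore has overall index $i\le N_j$, and hence $\ell_i=\tau_j\le q^{-j}\le a_i$. ∎

**Theorem 4.8.** *Let $n\ge3$, $0<\nu<1$ and $C>C_0$. There is a gradient-coercive function $f$ of class $C^{n-1,\nu}$, bounded below and with bounded Hessian, that has the following property. For every positive nonincreasing $\{\delta_k\}$ with $\sum\delta_k=\infty$, some run of Implementation 4.1 on $f$ has bounded iterates and a noncritical accumulation point.*

*Proof.* Let $\chi\ge0$ be a smooth function that vanishes on $[-5,5]^n$ and equals $\|x\|^2$ for large $\|x\|$. Let $L_1$ bound the Hessian norm of $W+\chi$. Put $f=\lambda(W+\chi)$, where $\lambda>0$ satisfies

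$$\lambda L_1\le L_0,\qquad\lambda K_1\le2/\beta,\qquad\lambda(K_1+L_1)\le E-C_0.\tag{4.6}$$

This function does not depend on $\{\delta_k\}$.

Start at $\bar x=3e_2$ with $\Delta_0^{\rm icb}\le1/4$. Lemma 4.4 applies and leads to a state $(y,\Delta,k)$ with $y\in Z_1$. Apply Lemma 4.7 with

$$z=\bar x-e_1/2,\qquad\ell=\kappa\Delta,\qquad a_i=\kappa d_{k+2i}.$$

With $r_i=\ell_i/\kappa\ge\ell_i$, the inequalities (4.6) give

$$\|\nabla f(y_{i-1})\|\le2r_i/\beta,\qquad f(y_i)-f(y_{i-1})\le\lambda(K_1+L_1)\ell_i^2\le(E-C_0)r_i^2.$$

The $i$-th move starts by iteration $k+2(i-1)$, and $r_i\le d_{k+2i}$. Lemma 4.1 therefore realizes the whole chain and leaves the run in a state at $z$. Lemma 4.4 now applies again, and we repeat the two phases indefinitely.

All iterates lie in $[-4,4]^n$. Infinitely many lie in the compact segment $\bar x+[0,\frac14]e_1$, on which $\|\nabla f\|\ge\lambda|h'(1/4)|>0$. ∎

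**Remark 4.1.** For $C>C_0$, Theorems 4.2, 4.5 and 4.8 do not depend on giving two answers to the same request. All errors in these runs are strictly smaller than the requested accuracies, and each stored value enters only finitely many tests. We may therefore lower the accuracies slightly, one after another, without changing the run. This can be done so that they are pairwise distinct and each re-evaluation is strictly more accurate than the value it replaces. Algorithm 2.1 permits these choices, and the answers then come from one fixed function of $(x,\varepsilon)$. At $C=C_0$, our proof of Theorem 4.2 does use (S3).

### 4.5 The exact conditions

**Theorem 4.9.** *Fix $n$, $\kappa$ and the parameters of Algorithm 2.1, with $\gamma_{\rm inc}\gamma_{\rm dec}\ge1$ and $\Delta_{\max}\le\mu\varepsilon_{\rm cri}$. Let $\{\delta_k\}$ be positive and nonincreasing. For each class in Table 1, the following are equivalent.*

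1. *Every run on every function of the class converges, whatever the constants in (AF).*
2. *The corresponding condition in Table 1 holds.*

*Proof.* Here $\bar\mu=\mu$, and Case A applies with $C_0=C^*$. The first column follows from Theorem 3.5(a). The second follows from Theorems 3.5(b) and 4.2, since the quadratic in Theorem 4.2 belongs to all three classes.

In the third column, the first two entries are sufficient by Theorem 3.5(c). They are necessary by Theorems 4.5 and 4.8, respectively. The last entry follows from Theorems 3.5(d) and 4.2. ∎

## 5 Concluding Remarks

We have answered the question posed in [10]. Geometric decay can always be replaced by summability. For every choice of the other parameters, no nonincreasing nonsummable sequence suffices in general once $C>\eta_1\kappa/\beta$. For example, errors of order $1/(k\log^2k)$ preserve convergence, while errors of order $1/(k\log k)$ can destroy it. What is lost for vanishing errors is the full limit, since $\liminf\|\nabla f(x_k)\|=0$ whenever $\delta_k\to0$.

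The exact threshold $C^*$ was obtained under the two parameter restrictions of Theorem 4.9. It is a worst case over implementations, so a particular rule for building models may tolerate more. When $\gamma_{\rm inc}\gamma_{\rm dec}<1$, our results for vanishing errors leave the range $C^*<C\le\eta_1\kappa/\beta$ undecided. We have not determined the exact conditions for nonmonotone sequences $\{\delta_k\}$ or for independent random errors.

## A Proof of Lemma 4.6

The arrangement of cubes and arcs follows Whitney [15]. We give the details because we need the length estimate in part 3.

**The first generation.** Let $p=2^n$. Since $n-1+\nu<n$, we can choose $\theta\in(0,\frac12)$ with

$$p\,\theta^{\,n-1+\nu}>1.\tag{A.1}$$

Put $q=p\theta>1$ and $Q=[-1,1]^n$. Enumerate $\{\pm\frac12\}^n$ as $c_1,\dots,c_p$, and set $S_i(x)=c_i+\theta x$. The cubes $S_iQ$ are disjoint and lie in the interior of $Q$.

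Choose polygonal arcs $J_0,\dots,J_p$ as follows.

- $J_0$ runs from $e_1$ to $S_1(e_1)$.
- $J_i$ runs from $S_i(-e_1)$ to $S_{i+1}(e_1)$, for $0<i<p$.
- $J_p$ runs from $S_p(-e_1)$ to $-e_1$.

Apart from their endpoints, we take the arcs in the connected open set $\operatorname{int}Q\setminus\bigcup_iS_iQ$. Since $n\ge3$, putting their vertices in general position makes them pairwise disjoint.

Let $W_0(x)=h(e_1^\top x)$. There is $W_1\in C^\infty(\mathbb R^n)$ such that

$$W_1=\begin{cases}W_0&\text{near }\mathbb R^n\setminus\operatorname{int}Q,\\ (i-1+W_0\circ S_i^{-1})/p&\text{near }S_iQ,\\ i/p&\text{near }J_i.\end{cases}\tag{A.2}$$

Indeed, these closed sets meet only at endpoints of the arcs. Near each endpoint the two prescriptions are the same constant, so a partition of unity joins them. The function $\psi=W_1-W_0$ has compact support in $\operatorname{int}Q$.

**The function.** For a word $w=(w_1,\dots,w_j)\in\{1,\dots,p\}^j$, write

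$$|w|=j,\qquad S_w=S_{w_1}\circ\cdots\circ S_{w_j},\qquad v_w=\sum_{l=1}^j(w_l-1)p^{-l}.$$

The empty word gives the identity map and the value $0$. Define

$$u_j=p^{-j}\sum_{|w|=j}\psi\circ S_w^{-1},\qquad W_{j+1}=W_j+u_j,\qquad W=W_0+\sum_{j\ge0}u_j.$$

The terms of $u_j$ have disjoint supports, so its derivatives of order $l$ are $O((p\theta^l)^{-j})$. Interpolating between $l=n-1$ and $l=n$ shows that the $\nu$-Hölder seminorm of its derivatives of order $n-1$ is $O((p\theta^{n-1+\nu})^{-j})$. By (A.1), the series converges in the $C^{n-1,\nu}$ norm. As $n-1\ge2$, the function $W$, its gradient and its Hessian are bounded. Part 1 holds because all $u_j$ vanish outside $\operatorname{int}Q$.

For $|w|=j$, induction using (A.2) gives

$$W_j=v_w+p^{-j}W_0\circ S_w^{-1},\qquad W_{j+1}=v_w+p^{-j}W_1\circ S_w^{-1}\qquad\text{near }S_wQ.$$

Adding the later increments yields

$$W=v_w+p^{-j}W\circ S_w^{-1},\qquad\|\nabla W\|\le q^{-j}\sup\|\nabla W\|\qquad\text{on }S_wQ.\tag{A.3}$$

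Call $S_wJ_i$ a *link* of generation $|w|$. Near a link of generation $j$, the function $W_{j+1}$ equals the constant $v_w+ip^{-j-1}$. The supports of $u_{j+1},u_{j+2},\dots$ do not meet this link. Thus $W$ has that same constant value on the link, and $\nabla W=0$ there.

**The paths.** Let $P_0$ be the segment from $e_1$ to $-e_1$. Let $P_{j+1}$ be the concatenation

$$J_0,\ S_1P_j,\ J_1,\ \dots,\ S_pP_j,\ J_p.$$

Then $P_j$ consists of the links of generation less than $j$ and the *chords* $S_wP_0$ with $|w|=j$, each traversed once. By (A.3), $W$ rises by $p^{-j}$ from the beginning to the end of each chord. Hence, for $j\ge1$, the heights of the links are nondecreasing along $P_j$ and fill $[0,1]\cap p^{-j}\mathbb Z$.

Prepend the polygon with vertices $3e_2+e_1/2,\ 3e_2+e_1,\ e_1$. Append the polygon with vertices $-e_1,\ 3e_2-e_1,\ 3e_2-e_1/2$. On these two polygons $\nabla W=0$, and $W$ equals $0$ and $1$, respectively. Their total length is $7$.

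Let $Z_j$ be the union of these polygons and the links of generation less than $j$. The sets $Z_j$ increase with $j$ and satisfy part 2. By (A.3), $\|\nabla W\|\le q^{-j}\sup\|\nabla W\|$ on the whole extended path, which lies in $[-3,3]^n$.

It remains to bound the length of the part of this path between $y,z\in Z_j$. Put $H=|W(y)-W(z)|$. This part contains $Hp^j$ chords, each of length $2\theta^j$, and its links have heights between $W(y)$ and $W(z)$.

A link $S_wJ_i$ with $|w|=l$ has height in $[v_w,v_w+p^{-l}]$. At most $Hp^l+2$ of these intervals meet a given interval of length $H$. If $\Lambda$ is the total length of $J_0,\dots,J_p$, the length in question is therefore at most

$$7+2Hq^j+\Lambda\sum_{l<j}(Hp^l+2)\theta^l\le7+4\Lambda+\Big(2+\frac{\Lambda}{q-1}\Big)Hq^j.$$

This proves part 3. ∎
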